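# Aggregating Incomplete and Noisy Rankings in Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the selective Mallows model, a sample is a noisy ranking of a chosen set of at most $k$ out of $n$ alternatives. We ask how many samples are needed to retrieve the central ranking when the sets are chosen in $d$ rounds. For every fixed $d\ge2$, we determine the answer up to a constant factor, for all $n$, all $k$ and all bounded spread parameters $\beta$, including those that vanish with $n$. The upper bound is attained in polynomial time.

For constant $\beta$, the answer is $\Theta(n^{1+1/d}(\log n)^{2/d}/k^2+n\log n/k)$. For $d\ge3$, this is new even for pairwise comparisons. For small $\beta$, a ranking of $k$ alternatives can be worth polynomially more than the $\binom k2$ comparisons it contains. If $\beta\le1/k$ and $k$ is at most a small power of $n$, it is worth $\Theta(k^2)$ comparisons in two rounds, $\Theta(k^{19/9})$ in three rounds, and $\Theta(k^{3-2/d})$ in $d\ge4$ rounds.

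## 1 Introduction

Rankings of large collections are usually assembled from noisy rankings of small subsets. A reviewer orders a handful of papers, a crowd worker orders a page of images, and a language model orders the documents that fit in its context. The organizer can often choose the subsets, but cannot wait for each answer before choosing the next one. The cost is then governed by the size of the subsets, the noise, and the number of batches in which the work is handed out.

Fotakis, Kalavasis and Stavropoulos (2021) introduced the selective Mallows model for such data and analyzed subsets that are fixed in advance. They showed that a logarithmic number of joint appearances per pair is sufficient, and in general necessary. In this sense, a ranking of $k$ alternatives does no more than its $\binom k2$ pairwise comparisons. They also pointed to the opposite extreme, where $O(n\log n)$ noisy comparisons suffice if they are chosen one at a time (Feige et al., 1994). We determine what happens for every fixed number of batches.

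### 1.1 The Selective Mallows Model in Rounds

There is an unknown central ranking $\pi_0$ of $[n]$ and a known spread parameter $\beta>0$. A *sample* on $S\subseteq[n]$ is a ranking $\sigma$ of $S$, drawn with probability proportional to
$$\exp\big(-\beta\, d_{KT}(\pi_0|_S,\sigma)\big).$$
Here $d_{KT}$ counts discordant pairs, and $\pi_0|_S$ is the order that $\pi_0$ induces on $S$.

A *$d$-round algorithm* chooses in each round a sequence of sets of size at most $k$, where $2\le k\le n$. It receives an independent sample on each set. Sets may repeat, and may depend on the samples of earlier rounds.

Let $r_d^\star=r_d^\star(n,k,\beta)$ be the least $r$ such that some randomized $d$-round algorithm draws at most $r$ samples and, for every $\pi_0$, outputs $\pi_0$ with probability at least $2/3$. The case $k=2$ is sorting from noisy pairwise comparisons. For $d=1$, Theorem 2.1 of Fotakis et al. gives $r_1^\star=O(n^2\log n/(k\beta)^2)$ for bounded $\beta$.

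### 1.2 Contribution

We prove matching upper and lower bounds on $r_d^\star$ for every fixed $d\ge2$, every $k$ and every bounded $\beta$ (Theorems 2.1 and 2.2). The answer is given by a short recursion. Put
$$s=\min\{k,\max\{1,1/\beta\}\}.$$
In the following regimes, the recursion has the closed form
$$r_d^\star=\Theta\left(\frac{n^{1+1/d}(\log n)^{2/d}}{G\,k^2\beta^2}+\frac{n\log n}{k\beta^2}\right).\tag{1}$$

| Rounds | Range | Gain $G$ |
|---|---|---|
| $d=2$ | all $s$ | $1$ |
| $d=3$ | all $s$ | $\min\{s^{1/3},k^{1/9}\}$ |
| $d\ge4$ | $s\le n^{c_d}$, for a constant $c_d>0$ | $s^{1-2/d}$ |

**The price of noise.** For $k=2$ and constant $\beta$, sorting in $d\ge2$ rounds takes $\Theta(n^{1+1/d}(\log n)^{2/d})$ comparisons. Braverman, Mao and Peres (2019) showed that noise costs a factor $\Theta(\log n)$ in one or two rounds. To our knowledge, for $d\ge3$ this factor was only known to lie between $1$ and $\log n$.

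**The value of large sets.** In the selective Mallows model, comparing one alternative with $t$ closely spaced alternatives in the same sample gives up to $t^2$ times the information of a single comparison. An algorithm can exploit this only after it has found closely spaced alternatives, and finding them takes rounds. From three rounds on, large sets therefore reduce the number of comparisons, as well as the number of samples, when $\beta$ is small.

Our algorithm builds such groups recursively. Our lower bound shows that no algorithm can build them faster. We give proof sketches in the main text and complete proofs in the appendices.

**Notation.** We write $L=\log n$, assume that $n$ is sufficiently large, and assume $\beta\le\beta_0$ for an arbitrary constant $\beta_0$. The constants in $O,\Omega,\Theta,\lesssim,\asymp$ may depend on $d$, $\beta_0$ and other parameters declared fixed. They never depend on $n$, $k$ or $\beta$. The constants in $O(\epsilon)$ and $O(\sqrt\epsilon)$ do not depend on $\epsilon$. We put
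$$\langle z\rangle=\min\{s,\max\{1,z\}\},\qquad \phi(t)=\min\{\beta t,\beta^2t^2\}.$$
Thus $\phi(t)\asymp\beta^2t\min\{t,s\}$ for integers $0\le t\le k$, and $\phi$ is superadditive. The *distance* of two alternatives is the difference of their ranks in $\pi_0$. Finally, $h$ is the largest power of two with $h\le k/2$.

### 1.3 Related Work

Sorting in a fixed number of rounds goes back to Häggkvist and Hell (1981). Without noise, its randomized complexity is $\Theta(n^{1+1/d})$ (Alon, Azar and Vishkin, 1986; Alon and Azar, 1988). Bucketing by random pivots, which we use throughout, comes from this literature. Noiseless sorting with sets of size $k$ was studied by Beigel and Gill (1990). Gelles, Lotker and Mallmann-Trenn (2024) obtained $O(n^{3/2}/k^2+n/k)$ such queries in two rounds. Schedules with few rounds are also used for reranking with language models (Clavié et al., 2026).

Fully adaptive sorting from noisy comparisons was settled by Feige et al. (1994), and its leading constant by Gu and Xu (2023). Braverman, Mao and Weinberg (2016) studied noisy selection in rounds. Closest to ours is the work of Braverman, Mao and Peres (2019), which contains the case $d=k=2$ of (1) at constant noise. Saha and Gopalan (2019) study adaptive ranking from subsets under the Plackett–Luce model.

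We borrow three further ideas. Lower bounds through rarely compared adjacent pairs appear in Caragiannis, Procaccia and Shah (2013) and in Fotakis et al. (2021). Braverman and Mossel (2009) showed that a constant number of comparisons per pair suffices to sort approximately, and our Lemma B.1 is a variant that allows dependent errors. Randomly shifting the target is a standard device in noisy search (e.g., Dereniowski, Łukasiewicz and Uznański, 2021).

## 2 Retrieving the Central Ranking

We start by quantifying what one sample reveals about one alternative.

**Lemma 2.1.** *Let $\sigma$ be a sample on $S$, and let $x\in S$.*

*(a) Let $T\subseteq S\setminus\{x\}$ consist of $t$ alternatives on the same side of $x$ in $\pi_0$. Let $Z$ be the number of them that $\sigma$ orders correctly relative to $x$, minus the number it orders incorrectly. Then $\mathbb E e^{-\beta Z/2}\le e^{-c\phi(t)}$ for an absolute constant $c>0$.*

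*(b) Let $\pi'$ be obtained from $\pi_0$ by moving $x$ past $t$ members of $S$. The likelihood ratio $\ell$ of $\pi'$ against $\pi_0$ satisfies $\mathbb E\,\ell^{-1}\le e^{\phi(t)}$.*

*(c) If $y$ is $t$ places from $x$ in $\pi_0|_S$, the probabilities of their two relative orders differ by at most $\min\{1,\beta t\}$.*

**The recursion.** We measure a budget of $r$ samples by $M=(k\beta)^2r$. Up to a constant, this is the number of reliable pairwise comparisons that the samples could simulate. Fix $M\ge nk$. For $\rho\ge k$, put $K_0(\rho)=1$ and $m_0=k$. For $j\ge1$, define $K_j(\rho)$ and $m_j$ by
$$K_j(\rho)=\rho\,K_{j-1}(\rho)\left\langle\frac{m_{j-1}}{K_j(\rho)}\right\rangle,\qquad m_j=\max\{m\in(0,n]:\ m\le k\,K_j(M/m)\}.\tag{2}$$
The first equation has a unique solution, because $K/\langle m_{j-1}/K\rangle$ increases continuously from $0$ to $\infty$.

These quantities have the following meaning. With budget $\rho$ per alternative, $j$ rounds place most alternatives in the correct one of $K_j(\rho)$ parts. With the whole budget, $j$ rounds sort $m_j$ alternatives into blocks of size about $k$. When these blocks are used as pivots in round $j+1$, each of $K$ parts contains $m_j/K$ pivots, and the round becomes more efficient by the factor $\langle m_j/K\rangle$.

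The last two rounds must be reliable, and each pays a factor $L$. Let $M_d$ be the least $M\ge nkL$ such that, with $\rho=M/n$,
$$\Phi(M):=\rho^2\,K_{d-2}(\rho)\left\langle\frac{\rho\,m_{d-2}}{nL}\right\rangle\ \ge\ nL^2.\tag{3}$$

**Lemma 2.2.**

*(a) $K_j(\rho)$ and $m_j$ are continuous and nondecreasing in $M$ and $\rho$, and nondecreasing in $j$. If $m_j<n$, then $m_j=kK_j(M/m_j)$.*

*(b) For $j\ge1$ and $a\ge1$, we have $\rho^j\le K_j(\rho)\le\rho^js^{j-1}$ and $K_j(a\rho)\le a^jK_j(\rho)$. If $K\le aK_j(\rho)$, then $K/\langle m_{j-1}/K\rangle\le a^2\rho K_{j-1}(\rho)$.*

*(c) Let $t\ge1$, $M/t\ge nk$ and $\rho/t\ge k$, and let tildes refer to the budget $M/t$. Then $\tilde m_j\ge m_j/t$ and $\tilde K_j(\rho/t)\ge K_j(\rho)/t^j$.*

Both lemmas are proved in Appendix A. Since $s\le k\le\rho$, part (b) and (3) give
$$n^{1/(2d)}\le M_d/n\le nL.\tag{4}$$

**Algorithm 1.** Let $M=M_d$.

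1. In rounds $1,\dots,d-1$, run $\lceil10L\rceil$ independent copies of the certification procedure of Theorem 3.2. Copy $i$ has budget $M/\min\{i^2,L\}$.
2. Take the transitive closure of all certified pairs. Abort if it has a cycle.
3. In round $d$, cover the incomparable pairs by sets of size at most $k$. Sample each set $O(L/\beta^2)$ times, and order these pairs by majority.

**Theorem 2.1.** *Fix $d\ge2$. Algorithm 1 draws $O(M_d/(k\beta)^2)$ samples in expectation, runs in time polynomial in $n$ and $1/\beta$, and outputs $\pi_0$ with probability at least $1-1/n$. In particular, $r_d^\star=O(M_d/(k\beta)^2)$.*

*Proof sketch.* Let $w=M/(nL)$. A pair at distance $\Delta$ can be certified by about $(\Delta/w)^{1/(2d-2)}$ of the copies, each with probability at least $1/2$. Hence only $O(nw)$ pairs remain incomparable in expectation, and the last round can afford to decide all of them. The budgets of the copies are summable, so the early rounds lose no logarithmic factor. ∎

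The complete proof is in Appendix D. We continue with the matching lower bound.

**Theorem 2.2.** *For every fixed $d\ge2$, we have $r_d^\star=\Omega(M_d/(k\beta)^2)$.*

*Proof sketch.* Call an alternative hidden at resolution $K$ if moving it within a window of $n/K$ ranks barely changes the likelihood. Hidden alternatives are rarely sampled together with their close neighbors. The remaining alternatives are few, so they can form dense groups only in a small region of the ranking. Outside that region, an induction on the rounds reproduces (2).

If (3) fails by a large factor, a typical alternative can be moved next to one with which it is rarely compared, at a likelihood cost of $n^{1/20}$ in the first $d-1$ rounds. A double counting argument then shows that many truly adjacent pairs are rarely compared. ∎

The complete proof is in Appendix E.

## 3 Approximating the Central Ranking in Few Rounds

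An *$\epsilon$-partition* of a set $A$ is a random ordered partition of $A$ into parts of equal size with the following property. There is a random set of *bad* alternatives, of expected size at most $\epsilon|A|$, such that any two other alternatives in different parts are ordered by $\pi_0$ as their parts are. The other alternatives are called *good*. The algorithm does not know which they are.

**Theorem 3.1.** *Fix $j\ge1$, $a\ge1$ and $\epsilon>0$. Let $M\ge nk$ and $\rho\ge k$. Let $K\le|A|\le4n$, where $K$ and $|A|$ are powers of two, and suppose that*
$$|A|\rho\le aM,\qquad K\le a|A|/k,\qquad K\le aK_j(\rho).$$
*Then an $\epsilon$-partition of $A$ into $K$ parts can be computed in $j$ rounds with $O((M/k^2+KL)/\beta^2)$ samples.*

*Proof sketch.* In $j-1$ rounds, partition $A$ coarsely, and partition a random set of pivots into blocks of size $h$. In round $j$, sample each block together with the alternatives of its coarse part. In parallel, sort each block and cut it into short runs, called gates. Each gate votes on which side of it an alternative lies. A maximal inequality shows that misplaced gates mislead few alternatives. ∎

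Making the votes of the last round reliable yields comparisons that can be trusted.

**Theorem 3.2.** *Fix $d\ge2$. Let $M\ge nk$, $\rho=M/n$ and $1\le K'\le K\le n/k$. Suppose that*
$$K'\le K_{d-2}(\rho),\qquad KL\le K'\rho\,\langle m_{d-2}/K\rangle.$$
*There is a procedure with $d-1$ rounds and $O((M/k^2+KL)/\beta^2)$ samples that certifies a set of ordered pairs such that:*

*(i) with probability at least $1-n^{-3}$, every certified pair agrees with $\pi_0$;*

*(ii) each fixed pair whose distance $\Delta$ satisfies $\Delta\ge n/K$ and $\Delta(K'-1)\le n$ is correctly certified with probability at least $1/2$.*

The proofs are in Appendices B and C.

## 4 Applications of the Characterization

We now solve the recursion in the regimes of Section 1.2.

**Corollary 4.1.** *Formula (1) holds with the values of $G$ in the table.*

*Proof.* Write $\rho=M/n\ge kL$. By Theorems 2.1 and 2.2, it suffices to show that $M_d/n=\max\{kL,(nL^2)^{1/d}/G\}$.

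For $d=2$, condition (3) reads $\rho^2\langle\rho k/(nL)\rangle\ge nL^2$. It holds if $\rho\ge\sqrt nL$. If $kL\le\rho<\sqrt nL$, the bracket equals $1$ and the condition fails.

For $d=3$, we have $K_1(\rho)=\rho$ and $m_1=\min\{n,\sqrt{Mk}\}$. Put $y=\rho^3/(nL^2)$. Since $\rho/L\ge s$, condition (3) reads $y\langle\sqrt{yk}\rangle\ge1$. Its least solution is $y=1/\min\{s,k^{1/3}\}$.

For $d\ge4$, put $\rho_0=(nL^2/s^{d-2})^{1/d}$. Lemma 2.2(b) gives $\Phi\le\rho^ds^{d-2}$, so $\rho\ge\rho_0$ is necessary.

Conversely, let $\rho\ge\max\{\rho_0,kL\}$. The same lemma gives $m_{j-1}\ge\min\{n,M^{(j-1)/j}\}$. For $2\le j\le d-1$, we have $(d+1)(j-1)>j^2$, because the difference is concave in $j$ and equals $d-3$ at both ends. Hence, if $s\le n^{c_d}$ with $c_d$ small enough,
$$m_{j-1}\ge(s\rho_0)^j\qquad(2\le j\le d-1).$$
Induction in (2) now gives $K_j(\rho)\ge\rho_0^js^{j-1}$ for $1\le j\le d-2$. Also $\rho m_{d-2}/(nL)\ge sL$, so the bracket in (3) equals $s$. Thus $\Phi\ge\rho_0^ds^{d-2}=nL^2$. ∎

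If $\beta\le1/k$ and $k$ is at most a small power of $n$, the ratio $r_d^\star(n,2,\beta)/r_d^\star(n,k,\beta)$ is of order $Gk^2$. This gives the values $k^2$, $k^{19/9}$ and $k^{3-2/d}$ in the abstract.

**Remark 4.1.** The second term of (1) is necessary with any number of rounds (Lemma E.1). So (1) also identifies set sizes for which further adaptivity cannot help. At constant $\beta$, $d$ rounds are already optimal once $k\gtrsim n^{1/d}L^{2/d-1}$. When $\beta\le1/k$, three rounds are already optimal once $k\gtrsim(n/L)^{3/10}$. Our constants depend on $d$, and we do not treat a growing number of rounds.

# Appendices

## A Proofs of Lemmas 2.1 and 2.2

We use two standard facts about Mallows samples.

**(F1)** Exchanging two alternatives that $\sigma$ orders incorrectly decreases $d_{KT}$.

**(F2)** Let $I$ be an interval of $\pi_0|_S$. The *shape* of $\sigma$ is $\sigma$ with the names of the members of $I$ erased. The distance splits into $d_{KT}(\pi_0|_I,\sigma|_I)$ and a function of the shape. Hence $\sigma|_I$ is a sample on $I$, independent of the shape. The law of the shape does not depend on the order of $\pi_0$ inside $I$.

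**Proof of Lemma 2.1.** (a) By symmetry, let $T$ follow $x$, and let $t\ge1$. Let $N_T$ count the members of $T$ that precede $x$ in $\sigma$, so that $Z=t-2N_T$.

Suppose that $y\in S\setminus T$ lies between $x$ and $y'\in T$ in $\pi_0$. Replacing $y'$ by $y$ changes $N_T$ only when $x$ lies between them in $\sigma$. Pair such rankings by exchanging $y$ and $y'$. By (F1), the ranking with $y$ first is the more likely one in each pair. So the replacement stochastically increases $N_T$.

We may therefore assume that $T$ consists of the $t$ immediate successors of $x$ in $\pi_0|_S$. By (F2), $\Pr[N_T=i]$ is then proportional to $e^{-\beta i}$ for $0\le i\le t$. Hence
$$\big(\mathbb Ee^{-\beta Z/2}\big)^{-1}=\frac1{t+1}\sum_{i=0}^t\cosh\big(\beta(t/2-i)\big)\ge\frac{1+\cosh(\beta t/4)}2=\cosh^2(\beta t/8)\ge e^{c\phi(t)}.$$
The first inequality holds because $|t/2-i|\ge t/4$ for at least half of the indices.

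(b) We have $|\log\ell|\le\beta t$ and $\mathbb E\ell=1$. Thus $\mathbb E\ell^{-1}\le e^{\beta t}$, and also
$$\mathbb E\ell^{-1}=\mathbb E[\ell+\ell^{-1}]-1\le2\cosh(\beta t)-1\le e^{\beta^2t^2}.$$

(c) Exchanging $x$ and $y$ changes $d_{KT}$ by less than $2t$. So the two probabilities differ by at most $\tanh(\beta t)$. ∎

**Proof of Lemma 2.2.** The function $f(K)=K/\langle m/K\rangle$ is continuous in both variables and nonincreasing in $m$. For $a\ge1$, it satisfies $af(K)\le f(aK)\le a^2f(K)$. Moreover, $K_1(\rho)=\rho$ because $\rho\ge k$. Parts (a) and (b) follow by induction from these facts and from $1\le\langle\cdot\rangle\le s$.

For (c), suppose that $\tilde m_i\ge m_i/t$ for all $i<j$. Then $\langle\tilde m_i/(K/a)\rangle\ge\langle m_i/K\rangle$ whenever $a\ge t$. Induction on $i\le j$ in (2) gives both
$$\tilde K_i(\rho)\ge K_i(\rho)/t\qquad\text{and}\qquad\tilde K_i(\rho/t)\ge K_i(\rho)/t^i.$$
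The first bound holds for all $\rho\ge k$. At $\rho=M/m_j$, it shows that $m_j/t$ is admissible in the definition of $\tilde m_j$. ∎

## B Proof of Theorem 3.1

By Lemma 2.1(a), the majority of $\nu$ samples containing a pair is wrong with probability $e^{-\Omega(\beta^2\nu)}$. In particular, $O(L/\beta^2)$ samples sort a set of size at most $k$, with failure probability at most $n^{-10}$.

To *test a set $X$ against a set $Q$, $\nu$ times*, where $|Q|\le h$, we cut $X$ into $\lceil|X|/h\rceil$ groups of size at most $h$. We then draw $\nu$ samples on the union of each group with $Q$. For $x\in X$ and $T\subseteq Q$, let $Z_{x,T}$ be the following sum over the samples of $x$'s group and over $y\in T\setminus\{x\}$: add $1$ if $x$ precedes $y$, and $-1$ otherwise.

A uniformly random $p$-subset of an ordered set of size $b$ cuts it into *gaps*. There is an initial gap, and each chosen element starts a gap that runs up to the next chosen element. The lengths have geometric tails of scale $b/p$, so
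$$\mathbb E\sum_{\text{gaps}}(\text{length})^2=O(b^2/p).\tag{5}$$

**Lemma B.1.** *Fix $\epsilon>0$. In one round, $O((b/k+1)(b/k+L)/\beta^2)$ samples order $b\le4n$ alternatives so that, in expectation, at most $\epsilon b$ of them are out of position.*

*Proof.* List the alternatives in random order as $p_1,\dots,p_b$. Compare $p_i$ with every later element at least $\nu_i\asymp\beta^{-2}\log(2b/i)$ times, so that each majority is wrong with probability at most $\epsilon'(i/b)^2$. To do so, cut the list into groups of size $h$ and sample the unions of two groups. This takes at most $\lceil b/h\rceil\sum_{u\ge0}\nu_{uh+1}$ samples, which is within the stated bound.

Run quicksort on the majority outcomes, always using the earliest listed element as the pivot. Consider also the error-free run, and let $b_i$ be the size of the subarray that $p_i$ splits in it. Given the set $\{p_1,\dots,p_i\}$, this subarray lies in the two gaps next to a uniformly random member. So (5) gives $\mathbb Eb_i^2=O(b^2/i^2)$.

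An alternative ends in its correct position if all majorities are correct in those steps of the error-free run whose subarray contains it. The expected number of other alternatives is at most $\sum_i\mathbb Eb_i^2\cdot\epsilon'(i/b)^2=O(\epsilon'b)$. Take $\epsilon'$ small. ∎

We prove Theorem 3.1 by induction on $j$. It suffices to produce an $O(\sqrt\epsilon)$-partition, where $\epsilon$ is a small power of $1/2$.

**Chunks.** If $j=1$, put $K'=1$. Otherwise, put $g=\langle m_{j-1}/K\rangle$, and let $K'$ be the least power of two that is at least $\max\{1,K/(\rho g)\}$. Then $K'\le K$, and Lemma 2.2(b) gives $K'\lesssim K_{j-1}(\rho)$.

In the first $j-1$ rounds, compute an $\epsilon$-partition of $A$ into $K'$ parts, called *chunks*. For the analysis, extend the chunk index of the good alternatives to a function $\chi$ on $A$ that is nondecreasing along $\pi_0$. It has fewer than $K'$ jumps.

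**Gates.** Put $N=K/\epsilon^2$. We choose a uniformly random set $P\subseteq A$ of *pivots*, independently of the chunks. By the end of round $j$, the pivots will be divided into $N$ *gates* of size $\gamma=|P|/N$. Each gate will belong to the ordered list of one chunk. Some gates will be *pure*, with the following properties.

- **(P1)** The pure gates in a list are ordered as in $\pi_0$. On their members, $\chi$ equals the index of the chunk that owns the list.
- **(P2)** The expected fraction of gates that are not pure is $O(\epsilon)$.

In round $j$, each chunk is tested $\nu=\lceil C/\phi(\gamma)\rceil$ times against the blocks that contain its gates, where $C$ is a large constant. These samples are not used to form the gates. There are two constructions, depending on a large constant $C_0\ge a$.

*Case 1: $K/K'\le C_0\rho$.* This includes $j=1$. Take $|P|=\min\{N,|A|\}$. In round $j$, apply Lemma B.1 to the pivots in each chunk. If $P=A$, concatenating the resulting orders and cutting the list into $K$ parts finishes the proof.

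Otherwise, the gates are the single pivots, listed in that order. The blocks are arbitrary groups of at most $h$ pivots of a chunk, as few as possible. A gate is pure if it is good and Lemma B.1 puts it in its correct position. Properties (P1) and (P2) follow.

The tests use
$$O\left(\Big(\frac Kk+K'\Big)\frac{|A|}{K'k}\cdot\frac1{\beta^2}\right)=O\left(\frac{|A|\rho}{k^2\beta^2}\right)$$
samples. The numbers $b$ of pivots in the chunks satisfy $\sum b^2\le|P||A|/K'\lesssim|A|\rho$. So Lemma B.1 adds $O((|A|\rho/k^2+KL)/\beta^2)$ samples.

*Case 2: $K/K'>C_0\rho$.* Then $j\ge2$, $g>C_0$, $gK\le m_{j-1}$ and $K/K'>C_0k$. Let $|P|$ be the largest power of two that is at most $gK/(4a)$. Then $|P|\le|A|$, and for large $C_0$,
$$\gamma\asymp g,\qquad1\le\gamma\le\epsilon h,\qquad K'/\epsilon\le|P|/h\le K.$$

In the first $j-1$ rounds, compute an $\epsilon$-partition of $P$ into *blocks* of size $h$. The induction hypothesis applies with budget $M/m_{j-1}$ per pivot, because $|P|\le m_{j-1}\le kK_{j-1}(M/m_{j-1})$. Assign each block to a chunk that contains a plurality of its members. In round $j$, sort every block. Then cut the blocks into gates, and list the gates of each chunk in the order of their blocks.

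The *span* of a block is the interval of $\pi_0$ between its first and last members that are good in the partition of $P$. The spans are disjoint and correctly ordered. Call a block *sound* if more than half of its members are good in both partitions and $\chi$ is constant on its span. A sound block is assigned to the chunk given by this constant value.

At most $K'-1$ spans contain a jump of $\chi$. In expectation, at most $2\epsilon|P|$ pivots are bad in one of the partitions. So the expected fraction of unsound blocks is $O(\epsilon)$.

A gate is pure if its block is sound and correctly sorted, and the gate lies in the span. At most $2\gamma\le2\epsilon h$ members of the span of such a block lie outside its pure gates. This gives (P1) and (P2).

Sorting the blocks takes $O(KL/\beta^2)$ samples. Since $g\le s$, we have $\nu\lesssim(\beta g)^{-2}$. The tests therefore use
$$O\left(\frac{gK}k\cdot\frac{|A|}{K'k}\cdot\frac1{\beta^2g^2}\right)=O\left(\frac{|A|\rho}{k^2\beta^2}\right)$$
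samples. There are at most two recursive calls, each with at most $K$ parts. This proves the sample bound in both cases.

**Decoding.** Let $T_1,T_2,\dots$ be the list of $x$'s chunk. Gate $T_i$ votes that it follows $x$ if $Z_{x,T_i}>0$, and that it precedes $x$ otherwise. Choose a cut $u(x)$, placed between $T_{u(x)}$ and $T_{u(x)+1}$, that contradicts the fewest votes. Order $A$ by chunk and then by $u(x)$, and cut this order into $K$ equal parts.

**Correctness.** Call a pure gate $T_i$ *regular* if, for every $t\ge1$, fewer than $t/4$ of the next $t$ gates in its list are impure, and likewise for the previous $t$ gates. On each side, at most four times as many gates violate this condition as there are impure gates. To see this, scan the list and greedily choose disjoint violating windows. So the expected fraction of gates that are not regular is $O(\epsilon)$.

Call $x$ regular if it is good, its gap starts at a pivot of a regular gate $T_i$, and $\chi$ is constant on that gap. In expectation, $O(\epsilon|P|)$ gaps fail these conditions. By (5) and the Cauchy–Schwarz inequality, $O(\sqrt\epsilon|A|)$ alternatives are not regular.

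Let $x$ be regular. By (P1), $T_i$ is in the list of $x$'s chunk. Later pure gates lie entirely after $x$, and earlier pure gates lie entirely before it.

If $u(x)=i+t$ with $t\ge1$, at least half of $T_{i+1},\dots,T_{i+t}$ vote that they precede $x$. So at least $t/4$ pure gates among them vote wrongly. For a fixed set $J$ of these pure gates, Lemma 2.1(a) and the superadditivity of $\phi$ give
$$\Pr[\text{all gates of }J\text{ vote wrongly}]\le\mathbb E\exp\Big(-\frac\beta2\sum_{T\in J}Z_{x,T}\Big)\le e^{-c\nu\phi(\gamma)|J|}\le e^{-cC|J|}.$$
The same argument applies to $u(x)=i-1-t$. Hence $u(x)\in\{i-1,i\}$, except with probability $2\sum_{t\ge1}2^te^{-cCt/4}\le\epsilon$.

Discard the alternatives that are not regular or are decoded outside this range. Two remaining alternatives can be inverted only if their gates are equal or consecutive in one list. A gate starts $\gamma$ gaps, so (5) bounds the expected number of inversions by
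$$O(\gamma|A|^2/|P|)=O(\epsilon^2|A|^2/K),$$
with an absolute constant. Discard the alternatives involved in more than $\epsilon|A|/K$ inversions. Their expected number is $O(\epsilon|A|)$.

Finally, consider a boundary between two output parts. Among the remaining alternatives on its left, take the one that is last in $\pi_0$. Discard the at most $\epsilon|A|/K$ alternatives on the right that are inverted with it. This removes every inversion across the boundary. Doing so at all boundaries discards at most $\epsilon|A|$ more alternatives. The output is thus an $O(\sqrt\epsilon)$-partition. ∎

## C Proof of Theorem 3.2

**Random shift.** Add dummy alternatives to obtain a set $A$ whose size is a power of two in $[2n,4n)$. Place a uniformly random number of the dummies before all real alternatives, and the rest after them. By (F2), a sample on a subset of $A$ can be simulated from a sample on its real members.

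Give the elements of $A$ uniformly random names, and run the procedure on the names. Its execution, described in terms of ranks in $A$, is then independent of the shift. So, for any random set $B$ of ranks determined by the execution, any real alternative $x$ and any integer $i$,
$$\Pr[\operatorname{rank}(x)+i\in B]\le\mathbb E|B|/n.\tag{6}$$

**Chunks.** Fix a small constant $\epsilon$. Round $\max\{1,\epsilon K'\}$ down to a power of two. In $d-2$ rounds, compute an $\epsilon$-partition of $A$ into this many chunks, using Theorem 3.1. If $d=2$, then $K'=1$ and there is nothing to compute. The function $\chi$ of Appendix B has at most $\epsilon(K'-1)$ jumps.

Let $x$ precede $y$ at a distance $\Delta$ as in (ii). By (6), with probability $1-O(\epsilon)$ both are good and $\chi$ is constant between them. Put
$$g=\langle m_{d-2}/K\rangle,\qquad\mu=\max\{g,\ kK'/K\}\le k,$$
and let $\mu_0$ be a large constant depending on $\epsilon$.

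*Case 1: $\mu\le\mu_0$.* Choose $\min\{|A|,\lceil K/\epsilon\rceil\}$ random pivots. In round $d-1$, test each chunk against groups of its own pivots, $O(L/\beta^2)$ times. Certify the majority outcomes between alternatives and pivots, and their transitive closure. This gives (i). Since $K'\le\mu_0K/k$ and $g\le\mu_0$, the number of samples is
$$O\left(\frac Kk\cdot\frac n{K'k}\cdot\frac L{\beta^2}\right)=O\left(\frac M{k^2\beta^2}\right).$$

By (6), with probability $1-O(\epsilon)$ at least half of the $\Delta$ alternatives from $x$ up to, but excluding, $y$ are good. One of these is then a pivot, except with probability $e^{-1/(8\epsilon)}$. This pivot is in the chunk of $x$ and $y$, which gives (ii).

*Case 2: $\mu>\mu_0$.* We first check that $\mu K\le m_{d-2}$. If $\mu=g$, this holds because $g>1$. If $\mu=kK'/K$, it holds because $kK'\le n$ and $K'\le K_{d-2}(M/(kK'))$.

Round $\mu K/k\ge K'$ down to a power of two, and choose a random set $P$ of $h$ times this many pivots. Then $\mu K/8\le|P|\le\mu K/2$. As in Case 2 of Appendix B, compute an $\epsilon$-partition of $P$ into blocks in $d-2$ rounds, and assign the blocks to chunks. If $d=2$, then $\mu K=k$ and there is a single block. As before, the expected fraction of pivots that are bad in this partition or lie in unsound blocks is $O(\epsilon)$.

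Let $\gamma$ be $\epsilon^2\mu$ rounded down to a power of two. In round $d-1$, sort each block and cut it into gates of size $\gamma$. With separate samples, test each chunk against its blocks $\nu=\lceil CL/\phi(\gamma)\rceil$ times. Certify that $x$ precedes $y$ if they are in the same chunk and one of its blocks has a gate $T$ before a gate $T'$ with
$$Z_{x,T}>0>Z_{y,T'}.$$

By Lemma 2.1(a), with probability at least $1-n^{-3}$ all blocks are sorted correctly, and $Z_{x,T}$ has the correct sign whenever $T$ lies entirely on one side of $x$. In that event, for a certified pair, $x$ does not follow the last member of $T$, and $y$ does not precede the first member of $T'$. This gives (i).

Sorting the blocks takes $O(KL/\beta^2)$ samples. The tests use $O(\mu Kn/(K'k^2))$ sets, each $\nu$ times, and $\phi(\gamma)\gtrsim\beta^2\mu g$. Apart from the rounding of $\nu$, their cost is
$$O\left(\frac{nKL}{K'gk^2\beta^2}\right)=O\left(\frac M{k^2\beta^2}\right).$$
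If $\mu=g$, then $\phi(\gamma)\lesssim1$, so the rounding costs only a constant factor. Otherwise, it adds $O(n/k)=O(M/k^2)$ samples.

For (ii), let $I$ consist of the $\lceil\epsilon n/K\rceil$ ranks after $x$. Since $n/K\ge k>\mu_0$, they all precede $y$. The number of pivots in $I$ is hypergeometric with mean at least $\epsilon\mu/32$. By Chebyshev's inequality, Markov's inequality and (6), with probability $1-O(\epsilon)$ the interval $I$ contains at least $\epsilon\mu/128\ge3\gamma$ good pivots from sound blocks.

The block index of the good pivots extends to a monotone function with fewer than $K$ jumps. By (6), with probability $1-O(\epsilon)$ there is no jump in $I$, so these pivots belong to one block. That block is assigned to the chunk of $x$ and $y$, and it has two whole gates between them. This gives (ii) for small $\epsilon$. ∎

## D Proof of Theorem 2.1

Let $M=M_d$, $\rho=M/n$ and $w=\rho/L\ge k$. Put
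$$K=\frac nw,\qquad K'=\frac{KL}{\rho\,\langle m_{d-2}/K\rangle}.$$
Condition (3) says exactly that $K'\le K_{d-2}(\rho)$.

**The first $d-1$ rounds.** For $i\le\lceil10L\rceil$, let $t=t_i=\min\{i^2,L\}$. Copy $i$ applies Theorem 3.2 with
$$M/t,\qquad K/t^{d-1},\qquad\max\{1,K'/t^{d-2}\}$$
in place of $M$, $K$ and $K'$. We omit the copy if $K/t^{d-1}<1$.

The hypotheses hold by Lemma 2.2(c), because $M/t\ge nk$ and, by (4), $t\le\rho/L\le K/K'$. Since $KL\le M/k^2$, the copy draws $O(M/(t_ik^2\beta^2))$ samples. As $\sum_i1/t_i=O(1)$, the total is $O(M/(k\beta)^2)$. All certified pairs are correct with probability $1-O(Ln^{-3})$.

Let $\Delta_0=\lceil wL^{d-1}\rceil$, and consider a pair at distance $\Delta\le2\Delta_0$. By (4), $\Delta K'\le4nL^d/\rho\le n$. So every copy with $wt_i^{d-1}\le\Delta$ certifies the pair with probability at least $1/2$, and no such copy was omitted.

If $\Delta\ge\Delta_0$, this includes all the copies. With probability at least $1-n^{-4}$, all pairs at distances in $[\Delta_0,2\Delta_0]$ are therefore certified. Transitivity then orders all more distant pairs. The expected number of incomparable pairs is thus at most
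$$1+n\sum_{\Delta\ge1}2^{-\lfloor(\Delta/w)^{1/(2d-2)}\rfloor}=O(nw).$$

**The last round.** Take a linear extension of the certified order, and cut it into blocks of size $h$, the last possibly smaller. Let $\deg x$ count the alternatives incomparable with $x$.

If $x$ and $y$ are incomparable, every alternative between them in the extension is incomparable with one of them. So they are at most $2\max\{\deg x,\deg y\}$ places apart. It suffices to sample each $x$ with every block that comes within $2\deg x$ places of it.

For each block, put the alternatives that need it into groups of size at most $h$. This gives $O(n/k+\sum_x\deg x/k^2)$ sets. Sampling each one $O(L/\beta^2)$ times decides all remaining pairs with probability at least $1-n^{-3}$. The expected cost is $O(nwL/(k\beta)^2)=O(M/(k\beta)^2)$.

Every step takes polynomial time. Stopping the algorithm before it exceeds ten times its expected sample bound gives the bound on $r_d^\star$. ∎

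## E Proof of Theorem 2.2

Let $U_1,\dots,U_n$ be independent and uniform in $[0,1]$, and let $\pi_0$ order the alternatives by increasing $U_x$. By averaging, it suffices to consider a deterministic algorithm that draws at most $r$ samples.

Let $Y^i_{xy}$ be the number of samples in round $i$ in which $x$ precedes $y$, minus the number in which $y$ precedes $x$. The transcript $\tau$ of the first $j$ rounds has likelihood
$$p(\tau\mid U)=c(\tau)\exp\Big(\frac\beta2\sum_{i\le j}\ \sum_{x,y:\,U_x<U_y}Y^i_{xy}\Big).\tag{7}$$

Suppose that the ranking of $U'$ is obtained from that of $U$ by moving one alternative $x$. Let $\Lambda=\sum_{S\ni x}\phi(t_S)$, where the sum is over the samples in $\tau$ and $x$ passes $t_S$ members of $S$. Applying Lemma 2.1(b) to one sample at a time gives
$$\mathbb E\big[e^{-\Lambda}\,p(\tau\mid U)/p(\tau\mid U')\big]\le1.$$
Hence, for any $\lambda,\theta>0$,
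$$\Pr\big[\Lambda\le\lambda L,\ \ p(\tau\mid U')<n^{-\theta}p(\tau\mid U)\big]\le n^{\lambda-\theta}.\tag{8}$$

### Thin pairs

Call a pair *thin* if at most $L/(10\beta^2)$ samples contain it. Let $F$ be the set of thin pairs that are adjacent in $\pi_0$.

**Lemma E.1.** *With any number of rounds, the probability that the output is correct and $|F|\ge n^{0.9}$ is $o(1)$. Consequently, $\Omega(nL/(k\beta^2))$ samples are necessary.*

*Proof.* By (8), the expected number of thin adjacent pairs whose exchange has likelihood ratio below $n^{-0.3}$ is at most $n^{0.8}$. So, except with probability $o(1)$, the event $|F|\ge n^{0.9}$ implies that at least $n^{0.9}/2$ other rankings have likelihood ratio at least $n^{-0.3}$. The posterior probability of $\pi_0$ is then at most $2n^{-0.6}$. The probability that the output is correct and has such a small posterior probability is itself at most $2n^{-0.6}$.

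A sample contains fewer than $k$ adjacent pairs. If $r\le nL/(20k\beta^2)$, then $|F|\ge n/2-1$ always holds, which proves the second claim. ∎

### Hidden alternatives

For $K\ge1$, cut $[0,1]$ into $2^{\lceil\log_2K\rceil}$ equal *$K$-cells*. These partitions are nested. Write $x\sim_Ky$ if $U_x$ and $U_y$ are in the same $K$-cell. Let $t_S(x,K)$ count the $y\in S\setminus\{x\}$ with $y\sim_Kx$, and put
$$\Lambda_i(x,K)=\sum_{S\ni x\text{ in round }i}\phi\big(t_S(x,K)\big).$$

For $u$ in $x$'s $K$-cell, let $\ell_i(u)$ be the likelihood ratio of the samples of round $i$ when $U_x$ is replaced by $u$. We say that $x$ is *$(i,K)$-exposed* if either

- $\ell_i(u)<1/2$ on more than a $1/(2d)$ fraction of the cell, or
- $\beta|Y^i_{xy}|>1$ for some $y\sim_Kx$.

We say that $x$ is *$(j,K)$-hidden* if it is not $(i,K)$-exposed for any $i\le j$.

**Lemma E.2.** *Given $U$ and the first $i-1$ rounds, $x$ is $(i,K)$-exposed with probability $O(\Lambda_i(x,K))$.*

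*Proof.* Write $\Lambda=\Lambda_i(x,K)$. We may assume $\Lambda\le1/2$. Lemma 2.1(b) gives
$$\mathbb E[\ell_i(u)+\ell_i(u)^{-1}-2]\le e^\Lambda-1\le2\Lambda,$$
so $\Pr[\ell_i(u)<1/2]\le4\Lambda$. By Markov's inequality, the first condition has probability at most $8d\Lambda$.

For $y\sim_Kx$, Lemma 2.1(c) gives $\beta|\mathbb EY^i_{xy}|\le\Lambda\le1/2$. The variance of $Y^i_{xy}$ is at most the number of samples in round $i$ that contain both. By Chebyshev's inequality and a union bound, the second condition has probability at most $4\beta^2\sum_{S\ni x}t_S(x,K)=O(\Lambda)$. ∎

**Lemma E.3.** *Let $\Psi\ge0$ be a function of the transcript of the first $j$ rounds. Let $x,y,z$ be distinct, and let $K\ge K',K''\ge1$. Let $H_x$ indicate that $x$ is $(j,K')$-hidden, and let $H_z$ indicate that $z$ is $(j,K'')$-hidden. Then*
$$\mathbb E\big[\Psi H_x\mathbf 1\{x\sim_Ky\}\big]\lesssim\frac{K'}K\,\mathbb E\Psi,\qquad\mathbb E\big[\Psi H_xH_z\mathbf 1\{x\sim_Ky\sim_Kz\}\big]\lesssim\frac{K'K''}{K^2}\,\mathbb E\Psi.$$

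*Proof.* We prove the second bound. Obtain $U'$ by independently resampling $U_x$ in its $K'$-cell and $U_z$ in its $K''$-cell.

Suppose that $H_x=H_z=1$ and $x\sim_Kz$. With probability at least $1/4$ over the resampling, each of the two moves alone has likelihood ratio at least $2^{-d}$. By (7), the log-likelihood ratio of the joint move differs from the sum for the separate moves only in the terms of the pair $\{x,z\}$. The difference is at most $3\beta\sum_{i\le j}|Y^i_{xz}|\le3d$. Hence
$$p(\tau\mid U)\lesssim\mathbb E_{U'}\,p(\tau\mid U').$$

The required expectation is therefore at most a constant times
$$\mathbb E_{U,U'}\Big[\mathbf 1\{x\sim_Ky\sim_Kz\text{ in }U\}\sum_\tau\Psi(\tau)\,p(\tau\mid U')\Big].$$
The pair $(U,U')$ is exchangeable. Given $U'$, the indicator has expectation at most $4K'K''/K^2$. This proves the second bound. The first follows in the same way by resampling only $U_x$. ∎

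### The induction on rounds

**Lemma E.4.** *Let $M\ge\max\{nk,(k\beta)^2r\}$. For $1\le j<d$ and $\epsilon>0$, there is a constant $C$ such that the following hold for all $\rho\ge k$. In each statement, $B\subseteq[0,1]$ is a random set of expected length at most $\epsilon$, determined by $U$ and the first $j-1$ rounds.*

*(a) Let $K'=K_{j-1}(\rho)$ and $K\ge K'$. There is a union $B$ of $K$-cells such that*
$$\mathbb E\sum_{x:\,U_x\notin B}\mathbf 1\{x\text{ is }(j-1,K')\text{-hidden}\}\,\Lambda_j(x,K)\le CM\,\frac{K'}K\left\langle\frac{m_{j-1}}K\right\rangle.$$

*(b) There is a union $B$ of $K_j(\rho)$-cells such that, for every $K\ge K_j(\rho)$, the expected number of $x$ with $U_x\notin B$ that are not $(j,K)$-hidden is at most $CM/\rho$.*

*Proof.* Statement (b) is trivial for $j=0$. We assume it for $j-1$ and prove both statements for $j$.

(a) Write $m=m_{j-1}$ and $g=\langle m/K\rangle$. We apply Lemma E.3 to the first $j-1$ rounds, with $\Psi$ counting the sets of round $j$ that contain a given pair or triple. These counts sum to at most $rk^2$ over ordered pairs, and to at most $rk^3$ over ordered triples.

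If $m/K\ge s$, take $B=\emptyset$. The claim follows from $\phi(t)\le\beta^2st$ and the first bound of Lemma E.3.

Now let $m/K<s$, and put $K''=m/k<K$. If $m=n$, let $D=[n]$ and $B''=\emptyset$. Otherwise $K''=K_{j-1}(M/m)$. In that case, let $D$ consist of the alternatives that are not $(j-1,K'')$-hidden, and take $B''$ from (b) for $j-1$, with parameters $M/m$ and $\epsilon/2$. In both cases, $B''$ is a union of $K$-cells, and in expectation at most $C_1m$ members of $D$ lie outside it.

Form $B$ by adding to $B''$ every $K$-cell with more than $2C_1g/\epsilon$ members of $D$. Since $m/K\le g$, the added cells have expected total length at most $\epsilon/2$.

For $U_x\notin B$, expand $t_S(x,K)^2$ as a sum over $y,z\in S\setminus\{x\}$. Separating the terms with $z=y$ or $z\in D$ gives
$$t_S(x,K)^2\le\Big(1+\frac{2C_1g}\epsilon\Big)t_S(x,K)+\sum_{\substack{y\ne z\in S\setminus\{x\}\\ z\notin D}}\mathbf 1\{x\sim_Ky\sim_Kz\}.$$
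By $\phi(t)\le\beta^2t^2$ and Lemma E.3, the expectation in (a) is at most a constant times
$$\beta^2r\left(gk^2\frac{K'}K+k^3\frac{K'K''}{K^2}\right)\le M\frac{K'}K\Big(g+\frac mK\Big)\le2M\frac{K'}Kg.$$

(b) Take the union of the set from (b) for $j-1$ and the set from (a) at resolution $K_j(\rho)$, each with parameter $\epsilon/2$. An alternative that is not $(j,K)$-hidden falls into one of three classes:

1. it is not $(j-1,K)$-hidden;
2. it is not $(j-1,K_{j-1}(\rho))$-hidden;
3. it is $(j-1,K_{j-1}(\rho))$-hidden and $(j,K)$-exposed.

Outside $B$, the induction hypothesis bounds the first two classes. For the third, use Lemma E.2 and $\Lambda_j(x,K)\le\Lambda_j(x,K_j(\rho))$. By (a) and (2), its expected size is at most a constant times
$$M\,\frac{K_{j-1}(\rho)}{K_j(\rho)}\left\langle\frac{m_{j-1}}{K_j(\rho)}\right\rangle=\frac M\rho.\qquad∎$$

### The last round

Fix a small constant $\epsilon$, then a large constant $a$, and then a large constant $t$. If $M_d\le t\,nkL$, Lemma E.1 proves the theorem. Otherwise, equality holds in (3) at $M_d$. Put $M=M_d/t\ge nkL$ and $\rho=M/n$, and suppose that $(k\beta)^2r\le M$. We show that the algorithm succeeds with probability below $2/3$.

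Since $\Phi/\rho^2$ is nondecreasing in $M$, we have $\Phi(M)\le nL^2/t^2$. Put $K=\epsilon nL/\rho\le n$. Then
$$\rho\,\frac{K_{d-2}(\rho)}K\left\langle\frac{m_{d-2}}K\right\rangle\le\frac L{\epsilon^2t^2}.\tag{9}$$
As $\rho\ge L$, this also gives $K\ge a^dK_{d-2}(\rho)\ge K_{d-2}(a\rho)$ for large $t$.

**Most alternatives can be moved cheaply.** Apply Lemma E.4 with $a\rho$ in place of $\rho$. Use (b) for $j\le d-2$, and use (a) at resolution $K$ for $j\le d-1$. The exceptional sets form a union of $K$-cells of expected length $O(\epsilon)$. The expected sum of the squared cell occupancies is $O(n^2/K)$. By the Cauchy–Schwarz inequality, these sets contain $O(\sqrt\epsilon\,n)$ alternatives in expectation.

Outside these sets, all but at most $dCn/a\le\epsilon n$ alternatives, in expectation, are $(j,K_j(a\rho))$-hidden for every $j\le d-2$. Put $\Lambda(x)=\sum_{j<d}\Lambda_j(x,K)$. By part (a), Lemma 2.2 and (9), the expected sum of $\Lambda(x)$ over these alternatives is at most
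$$dCa^d\,\frac{nL}{\epsilon^2t^2}\le\frac{\epsilon nL}{100}.$$
Hence the expected number of $x$ with $\Lambda(x)>L/100$ is $O(\sqrt\epsilon\,n)$.

Let $\tau$ be the transcript of the first $d-1$ rounds. Obtain $U^x$ by resampling $U_x$ in its $K$-cell. By (8),
$$\frac1n\sum_x\Pr\big[p(\tau\mid U^x)<n^{-1/20}p(\tau\mid U)\big]=O(\sqrt\epsilon)+o(1).\tag{10}$$

**Most moves create a thin adjacent pair.** The transcript $\tau$ determines the sets of all $d$ rounds, and hence the thin pairs. So we may write $F=F(U,\tau)$. Let $q_x$ count the alternatives that do not form a thin pair with $x$. Then $\sum_xq_x\le10M/L$.

The other alternatives cut $x$'s cell into pieces. Let $V_x$ be the sum of the squares of their relative lengths. This is the probability that two uniform points of the cell fall in the same piece, so $\mathbb EV_x\le4K/n$.

After resampling, $x$ forms a thin pair with its successor unless it lands in one of at most $q_x+1$ pieces. This has probability at most $\sqrt{(q_x+1)V_x}$. By the Cauchy–Schwarz inequality,
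$$\frac1n\sum_x\Pr\big[x\text{ is in no pair of }F(U^x,\tau)\big]\le\sqrt{\Big(\frac{10\rho}L+1\Big)\frac{4K}n}=O(\sqrt\epsilon).\tag{11}$$

**Double counting.** Let $\mathcal G_x$ be the event that neither of the events in (10) and (11) occurs. Let $\mathcal E$ be the event $|F(U,\tau)|<n^{0.9}$.

Moving one alternative creates at most three adjacent pairs. On $\mathcal E\cap\mathcal G_x$, we therefore have $|F(U^x,\tau)|<n^{0.9}+3$, and $x$ belongs to one of these pairs. The vector $U^x$ is uniform. Changing measure from $p(\tau\mid U)$ to $p(\tau\mid U^x)$ gives
$$\sum_x\Pr[\mathcal E\cap\mathcal G_x]\le n^{1/20}\sum_x\Pr\big[|F|<n^{0.9}+3,\ x\text{ is in a pair of }F\big]\le2n^{1/20}(n^{0.9}+3)=o(n).$$

Together with (10) and (11), this yields $\Pr[\mathcal E]=O(\sqrt\epsilon)+o(1)$. By Lemma E.1, the algorithm succeeds with probability $O(\sqrt\epsilon)+o(1)$, which is below $2/3$ for small $\epsilon$. Hence $r_d^\star>M_d/(tk^2\beta^2)$. ∎
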